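\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Offline Learning of Decision Functions in Monotone Games with Private Features: When Universal Consistency Is Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study offline learning of equilibrium decision functions in monotone games where each player observes its own feature and the data distribution is arbitrary. Decisions are scalar and bounded, the pseudo-gradient is Lipschitz, and the costs carry bounded linear shocks. We prove that some learner drives the equilibrium error to zero for every distribution if and only if the game is \emph{leak-proof}: an equilibrium coordinated by payoff-irrelevant signals must survive the disclosure of further such signals. In a leak-proof game, the error of sample average approximation over histograms vanishes almost surely, also under private convex expectation constraints with a Slater point. In every other game, including matching pennies, every learner fails for some distribution, even without constraints. We make the condition explicit for quadratic games and for two-player zero-sum games. In contrast, every fixed positive tolerance is attainable in all games of this class.
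\end{abstract}

\section{Introduction}

In many multiplayer games, each player observes auxiliary features before acting, and its strategy is a function from features to decisions. When the law of the features and costs is unknown, an equilibrium has to be learned from historical data. Huang and Hu \cite{HH} formulated this problem for monotone games with expectation constraints and proved that a finite-sample solution converges almost surely (a.s.). In their model all players observe the same feature, the function space is fixed and finite-dimensional, and the regularization weight is fixed. The limit is thus an equilibrium of a restricted and regularized game, and they leave richer function spaces to future work.

For a single decision-maker, such restrictions can be dropped. Stone's theorem \cite{Stone,DGL} provides learners whose classification or regression risk tends to the optimum over all measurable rules, whatever the data distribution. These learners are called universally consistent. We ask whether equilibria can be learned in the same sense when each player acts on its own feature, as firms with separate market research do. An equilibrium must withstand every deviation, including those that exploit a dependence between features too fine to be visible in the data. We show that in some of the simplest games no algorithm overcomes this difficulty, and we identify exactly which monotone games these are.

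\textit{Contributions:}
We consider monotone games with scalar bounded decisions, a Lipschitz pseudo-gradient, and bounded linear cost shocks.
\begin{enumerate}
\item A universally consistent learner exists if and only if the game is leak-proof, a property that refers to neither samples nor algorithms (Theorem~\ref{thm:main}). When it holds, sample average approximation is universally consistent, including under private convex expectation constraints with a Slater point.
\item Strictly monotone games and smooth convex potential games are leak-proof. For quadratic games the property is a semidefinite condition, and for two-player zero-sum games it is a pointwise one (Propositions~\ref{pr:para}--\ref{pr:zs}).
\item The failure can be severe. In matching pennies, take any learner that is consistent whenever the features have a bounded density with respect to the product of their marginals. For some distribution, it is almost maximally exploitable at infinitely many sample sizes, although the constant decision $0$ is almost an equilibrium (Theorem~\ref{thm:mp}).
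\item A fixed regularization weight attains any prescribed positive tolerance in every game of the class. The value of an unconstrained two-player zero-sum game with bounded cost can always be estimated consistently, even when its optimal strategies cannot be learned (Corollaries~\ref{co:reg} and~\ref{co:val}).
\end{enumerate}
The impossibility covers all learners, hence all kernels and all data-driven rules for reducing the regularization. To our knowledge, neither it nor the characterization has appeared before. Consistency refers throughout to the equilibrium error; we claim no rate and no convergence of the decision functions themselves.

\textit{Related Work:}
Bertsimas and Kallus \cite{BKa} and Bertsimas and Koduri \cite{BKo} proved consistency of learned decisions for a single agent. With private features our problem is a Bayesian game, whose variational formulation was studied by Ui \cite{Ui16}. Guo et al.\ \cite{GXZ} approximate continuous equilibria for a known, regular prior. Learning guarantees exist for auctions with independent values \cite{FuLin}, for Bayesian learning of the type distribution \cite{TaoXu}, and for zero-sum games that are finite or come with a function class, under a coverage condition \cite{LCWS}. Ben-Porat and Tennenholtz \cite{BT} exhibit empirical equilibria that fail to generalize when one player's class has infinite pseudo-dimension.

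Our consistency proof uses limits of joint laws, following Milgrom and Weber \cite{MW} and Balder \cite{Balder}, who assume absolutely continuous information. Without that assumption, limits of strategies can be correlated \cite{Stinch}, and non-monotone games may have no approximate equilibrium \cite{Hellman}. The signals in our definition are the belief-invariant ones of \cite{Forges,Liu}. Gensbittel et al.\ \cite{GPR} show that such signals do not affect zero-sum values, and Hogeboom-Burr and Y\"uksel \cite{HY} study the continuity of values in the information structure. Our sufficient condition builds on the results of Neyman \cite{Neyman} and Ui \cite{Ui08} on correlated equilibria. Defeating an estimator by hiding structure at ever finer scales is a classical idea \cite{DG,DGL}. We combine it with small incentives that force a learner to use a signal, which is then disclosed to its opponents.

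\textit{Notations:}
We write $[N]=\{1,\dots,N\}$, $[x]_+=\max\{x,0\}$, and $\one\{\cdot\}$ for an indicator. All functions are Borel, and all random elements take values in standard Borel spaces. The total variation distance between two laws is the largest difference of their values on an event.

\section{Problem Setup and Preliminaries}

\subsection{Problem Setup and Finite-Sample Approximations}

Player $i\in[N]$ observes a feature $X^i\in[0,1]$ and makes a decision $z^i\in[-1,1]$. Real features lose no generality, since every uncountable standard Borel space is Borel isomorphic to $[0,1]$ \cite[Thm.~15.6]{Kechris}. The player's cost is
\[
J^i(z^i;Y,z^{-i})+U^iz^i ,
\]
where $Y\in\mathcal Y$ is a scenario and $U^i\in[-M,M]$ is a shock, such as an uncertain unit price. The functions $J^i$ are known and are called the \emph{game}. The law $P$ of $\xi=(X,Y,U)$ is unknown and is called the \emph{environment}.

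A decision function is a map $w:[0,1]\to[-1,1]$. It is feasible for player $i$ if
\[
H^i(w):=\E\big[h^i(w(X^i);Y)\big]\le 0 ,
\]
and $\mathbb A^i$ denotes the set of such functions. The unconstrained case corresponds to a negative constant $h^i$. The pseudo-gradient $F(z;y)$ has entries $F^i=\partial J^i/\partial z^i$, and we abbreviate
\[
G(z):=F(z;Y)+U .
\]
Inside expectations, a profile $\hat z$ stands for $(\hat z^i(X^i))_{i\in[N]}$, and a decision function $w$ of player $i$ stands for $w(X^i)$.

The dataset consists of $n$ independent copies of $\xi$, with empirical mean $\E_n$. Let $d_n$ be powers of two with
\begin{equation}\label{eq:dn}
d_n\to\infty,\qquad d_n\log n/n\to0 .
\end{equation}
Let $\mathcal H_n$ be the set of decision functions that are constant on each of the $d_n$ dyadic cells of $[0,1]$, and put $A_n^i=\{w\in\mathcal H_n:\E_n[h^i(w;Y)]\le0\}$. Given $\lambda_n\ge0$, a \emph{finite-sample solution} is a profile $\hat z_n\in\prod_iA_n^i$ such that, for all $i$ and all $w\in A_n^i$,
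\begin{equation}\label{eq:saa}
\E_n\big[(G^i(\hat z_n)+\lambda_n\hat z_n^i)(\hat z_n^i-w)\big]\le0 .
\end{equation}
This is the estimator of \cite{HH} with a growing histogram basis, box constraints on the coefficients, and the empirical norm as regularizer.

\subsection{Standing Assumptions and Solution Concept}

\begin{assumption}\label{as:lip}
The set $\mathcal Y\subset\R^{n_y}$ is compact. For every $y$, the maps $F(\cdot;y)$ and $h^i(\cdot;y)$ are $L$-Lipschitz, and $|F^i|,|h^i|\le M$.
\end{assumption}

\begin{assumption}\label{as:mono}
For every $y$, each $h^i(\cdot;y)$ is convex and $\langle F(z;y)-F(z';y),z-z'\rangle\ge0$ for all $z,z'\in[-1,1]^N$.
\end{assumption}

\begin{assumption}\label{as:slater}
Each player has a decision function $s^i$ with $H^i(s^i)<0$.
\end{assumption}

Only Assumption~\ref{as:slater} restricts the environment, and it is vacuous without constraints. Problem \eqref{eq:saa} is a continuous variational inequality on a compact convex set, so it has a solution whenever the sets $A_n^i$ are nonempty. For $\lambda_n>0$ the solution is unique on the cells that contain data. Without constraints, setting it to zero elsewhere gives a map of the data with Borel graph, hence a Borel map.

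We evaluate a profile against \emph{all} feasible deviations:
\begin{align*}
g^i(\hat z)&=\sup_{w\in\mathbb A^i}\E\big[G^i(\hat z)(\hat z^i-w)\big],\\
\Err_P(\hat z)&=\sum_{i\in[N]}\Big([g^i(\hat z)]_++[H^i(\hat z^i)]_+\Big).
\end{align*}
By convexity, $g^i$ is at least the largest reduction in expected cost that player $i$ can obtain by deviating. Without constraints, that reduction is at least $\min\{g^i/2,(g^i)^2/(8L)\}$, as one sees by moving part of the way toward $w$. So our results also hold for the usual Nash regret.

The profiles with $\Err_P=0$ are the equilibria. One exists in every environment satisfying Assumption~\ref{as:slater}, because a monotone continuous variational inequality on a nonempty bounded closed convex subset of a Hilbert space has a solution \cite[Ch.~III]{KS}.

\begin{definition}
A \emph{learner} is a sequence of Borel maps that take a dataset of size $n$, an independent random seed, a player $i$ and a feature $x^i$, and return $\hat z_n^i(x^i)\in[-1,1]$. It is \emph{consistent} in $P$ if $\Err_P(\hat z_n)\to0$ in probability.
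\end{definition}

Since $\Err_P$ is bounded, convergence in probability and in mean are equivalent.

\section{Characterization of Learnable Games}

\subsection{Leak-Proof Games}

Let $\mathcal F^1,\dots,\mathcal F^N$ be $\sigma$-fields. A random vector $Z\in[-1,1]^N$ is an \emph{equilibrium for} $(\mathcal F^i)$ if each $Z^i$ is $\mathcal F^i$-measurable and $\E[G^i(Z)(Z^i-W^i)]\le0$ for every $\mathcal F^i$-measurable $W^i\in[-1,1]$. Expectation constraints play no role in this notion.

\begin{definition}\label{def:leak}
A \emph{device} for an environment is a family of signals $(S^i,T^i)_{i\in[N]}$ such that each pair $(S^i,T^i)$ is conditionally independent of $\xi$ given $X^i$. The game is \emph{leak-proof} if, for every environment and every device, each equilibrium for $(\sigma(X^i,S^i))_i$ is also an equilibrium for $(\sigma(X^i,S^i,T^i))_i$.
\end{definition}

A device tells a player nothing new about the costs or the other players' features. It may, however, tell the player something about their signals.

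\begin{example}\label{ex:mp}
(Matching Pennies) Let $J^1=z^1z^2=-J^2$, with constant features and no shocks. If $S^1,S^2$ are independent fair signs, then $Z=S$ is an equilibrium. It ceases to be one after the disclosure of $T^1=S^2$ and $T^2=S^1$. The game is not leak-proof.
\end{example}

\begin{theorem}\label{thm:main}
Suppose the game satisfies Assumptions~\ref{as:lip} and~\ref{as:mono}. The following are equivalent.
\begin{enumerate}
\item The game is leak-proof.
\item For all constraint functions satisfying Assumptions~\ref{as:lip} and~\ref{as:mono}, every environment satisfying Assumption~\ref{as:slater}, and every $\lambda_n\to0$, the finite-sample solutions satisfy $\Err_P(\hat z_n)\to0$ a.s.
\item Without constraints, some learner is consistent in every environment.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:cons} below gives (i)$\Rightarrow$(ii), the choice $\lambda_n=1/n$ gives (ii)$\Rightarrow$(iii), and Theorem~\ref{thm:imp} gives (iii)$\Rightarrow$(i).

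\subsection{Explicit Criteria}

Assumptions~\ref{as:lip} and~\ref{as:mono} are in force in this subsection, whose proofs are in Appendix~A. The first criterion is paramonotonicity \cite{Iusem} with Rosen's weights \cite{Rosen}.

\begin{proposition}\label{pr:para}
Suppose there are $c_1,\dots,c_N>0$ such that, for all $y,z,z'$,
\[
\sum_ic_i\big(F^i(z;y)-F^i(z';y)\big)(z^i-z'^i)\ge0,
\]
with equality only if $F(z;y)=F(z';y)$. Then the game is leak-proof. This applies if every $F(\cdot;y)$ is strictly monotone or is the gradient of a differentiable convex function on $\R^N$.
\end{proposition}

\begin{proposition}\label{pr:quad}
Let $F(z;y)=Qz+b(y)$. The game is leak-proof if and only if every positive semidefinite matrix $\Sigma$ with $\diag(Q\Sigma)=0$ satisfies $Q\Sigma=0$.
\end{proposition}

This can be tested by a semidefinite program: maximize $\tr(Q\Sigma Q^T)$ over such $\Sigma$ with $\tr\Sigma\le1$, and check whether the optimum is zero. A related matrix condition characterizes diagonal stability \cite{BBP}. Taking $\Sigma=I$ shows that no nonzero skew-symmetric $Q$ gives a leak-proof game.

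\begin{proposition}\label{pr:zs}
Let $N=2$ and $J^2=-J^1$. The game is leak-proof if and only if, for all $y$, all $i$, and all $z,z'$ that differ only in coordinate $i$,
\[
F^i(z;y)=F^i(z';y)\ \Longrightarrow\ F(z;y)=F(z';y).
\]
\end{proposition}

Thus a zero-sum game is unlearnable exactly when one player's cost is affine along a segment on which the opponent's marginal cost changes.

\begin{example}
(Three Players on a Ring) Let $J^i=\frac12(z^i)^2+\beta z^iz^{i+1}$, with indices modulo $3$. Then $Q=I+\beta C$, where $C$ is the cyclic shift. The game is monotone for $-1\le\beta\le2$ and strictly monotone in between.

At $\beta=-1$, the equality $\langle Qv,v\rangle=0$ forces $Qv=0$. The game is learnable, although all profiles with equal decisions are equilibria in the absence of shocks.

At $\beta=2$, the matrix $\Sigma=I-\frac13(I+C+C^2)$ gives $Q\Sigma=C-C^2$, so the game is unlearnable. Yet each cost is strongly convex in the player's own decision. All principal minors of $Q$ are positive, so the complete-information equilibrium is unique for every shock.
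\end{example}

\section{Asymptotic Consistency Analysis for Finite-Sample Approximations}

\subsection{Limits of Finite-Sample Solutions}

The proofs for this section are in Appendix~B.

\begin{theorem}\label{thm:cons}
Suppose Assumptions~\ref{as:lip} to~\ref{as:slater} hold and $\lambda_n\to0$. With probability one, finite-sample solutions exist for all large $n$, and every sequence of them satisfies $\Err_P(\hat z_n)\to0$, in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item the game is leak-proof;
\item the law of $X$ is absolutely continuous with respect to the product of its marginals;
\item $X^1=\dots=X^N$ a.s.
\end{enumerate}
\end{theorem}

Case (a) is the main one. Cases (b) and (c) follow more familiar lines, and they show where the obstruction of Section~\ref{sec:imp} cannot occur. Three lemmas support the theorem, all under its assumptions. In them, $\E$ refers to a fresh copy of $\xi$, with the data held fixed.

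\begin{lemma}\label{le:gal}
There is an event $\tilde\Omega$ of probability one on which the sets $A_n^i$ are eventually nonempty and all finite-sample solutions satisfy $\limsup_nH^i(\hat z_n^i)\le0$. Moreover, along any subsequence,
\begin{equation}\label{eq:gal}
\limsup_n\E\big[G^i(\hat z_n)(\hat z_n^i-w_n)\big]\le0
\end{equation}
for all $w_n\in\mathcal H_n$ with $\limsup_nH^i(w_n)<0$.
\end{lemma}

Inequality \eqref{eq:gal} controls only deviations at the current resolution. Finer deviations exploit oscillations of the conditional marginal cost
\[
\Gamma_n^i:=\E[F^i(\hat z_n;Y)\mid X^i].
\]
The next lemma turns the oscillations of $\hat z_n$ and $\Gamma_n$ into a device.

\begin{lemma}\label{le:lim}
Fix a sample path in $\tilde\Omega$. Every subsequence has a further subsequence along which $(\xi,\hat z_n,\Gamma_n)$ converges in law to some $(\xi,S,T)$. For every such limit and every $i$:
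\begin{enumerate}
\item $(S^i,T^i)$ is conditionally independent of $\xi$ given $X^i$;
\item $\E[F^i(S;Y)\mid X^i,S^i,T^i]=T^i$;
\item $\E[h^i(S^i;Y)]\le0$;
\item $\E[G^i(S)(S^i-v)]\le0$ for every $v=v(X^i,S^i)\in[-1,1]$ with $\E[h^i(v;Y)]\le0$.
\end{enumerate}
\end{lemma}

Definition~\ref{def:leak} concerns the game without constraints. The following consequence of monotonicity lets us replace the constraints by a shock.

\begin{lemma}\label{le:flat}
In Lemma~\ref{le:lim}, there are functions $\gamma^i:[0,1]\to[-M,M]$ with $\E[F^i(S;Y)\mid X^i,S^i]=\gamma^i(X^i)$ a.s.
\end{lemma}

\subsection{Fixed Tolerances and Values}

The next two results do not require the game to be leak-proof.

\begin{corollary}\label{co:reg}
Suppose Assumptions~\ref{as:lip} to~\ref{as:slater} hold and $\lambda_n=\lambda>0$. Then $\limsup_n\Err_P(\hat z_n)\le N\lambda/4$ a.s.
\end{corollary}

In a game that is not leak-proof, every positive tolerance is therefore attainable in all environments at once, while tolerance zero is not.

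For a zero-sum game with $J^1=J=-J^2$, put $\Pi(\hat z)=\E[J(\hat z;Y)+U^1\hat z^1-U^2\hat z^2]$. Its value is $v_P=\inf_{\hat z^1}\sup_{\hat z^2}\Pi(\hat z)$.

\begin{corollary}\label{co:val}
Consider an unconstrained two-player zero-sum game with bounded $J$ that satisfies Assumptions~\ref{as:lip} and~\ref{as:mono}. There is an estimator $\hat v_n$ with $\hat v_n\to v_P$ a.s.\ in every environment.
\end{corollary}

\section{Impossibility Results for Arbitrary Learners}\label{sec:imp}

There are no expectation constraints in this section. Its proofs are in Appendix~C.

\subsection{Hidden Signals}

The idea is easiest to see in matching pennies. Give each player a private coin and a rare reward for following it. A consistent learner must eventually follow the coin, however rare the reward. Now write each coin into the opponent's feature, at a place that a dataset of this size cannot locate. The learner's output barely changes, but it has become exploitable. We repeat this with fresh coins and rarer rewards.

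A \emph{key} is a strictly increasing sequence $(\ell_r)_{r\ge1}$ of positive integers. To \emph{write} a message $m\in\{0,1\}^{\mathbb N}$ into a binary string, replace bit $\ell_r$ of the string by $m_r$ for every $r$. A \emph{blank} string consists of independent fair bits.

\begin{lemma}\label{le:hide}
For every integer $q\ge1$ and every $\eta>0$, there is a random key with the following property. If any $q$ fixed messages are written with this key into $q$ independent blank strings, the joint law of the strings changes by at most $\eta$ in total variation.
\end{lemma}

A \emph{leak of size} $\kappa>0$ consists of an environment, a device $(S,T)$, an equilibrium $Z$ for $(\sigma(X^i,S^i))_i$, and a vector $W\in[-1,1]^N$ whose entries are $\sigma(X^i,S^i,T^i)$-measurable, such that
\begin{equation}\label{eq:kappa}
\E\langle G(W),Z-W\rangle=\kappa .
\end{equation}

Fix a leak and $\delta\in(0,1)$. Given $\xi$, let $(S_k,T_k)$, $k\ge1$, be independent copies of the device, and let $Z_k,W_k$ be the corresponding copies of $Z,W$. Let $K$ be independent of all these variables, with
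\[
p_k:=\Pr(K=k)=\delta2^{-k^2}\ \ (k\ge1),\qquad p_0\ge1-\delta .
\]
We call $\xi$, $K$ and the copies of the device the \emph{latent variables}. Define a new shock by $\tilde U=U$ if $K=0$, and $\tilde U=-F(W_K;Y)$ otherwise. It lies in $[-M,M]^N$, and
\begin{equation}\label{eq:shock}
F(z;Y)+\tilde U=G(z)-\sum_{j\ge1}\one\{K=j\}\,G(W_j).
\end{equation}
Here and in Appendix~C, $G$ retains the original shock $U$.

The messages of player $i$ are
\[
m_1^i=S_1^i,\qquad m_{k+1}^i=\big(T_k^i,\ \one\{K=k\},\ S_{k+1}^i\big),
\]
each encoded in $\{0,1\}^{\mathbb N}$ by a Borel injection. Let $\theta=(\theta_1,\theta_2,\dots)$ be a sequence of keys and let $k\in\{1,2,\dots,\infty\}$. Give player $i$ the feature $\tilde X^i=(X^i,B_1^i,B_2^i,\dots)$. The strings $B_j^i$ start out blank and independent of everything else, and $m_j^i$ is written into $B_j^i$ with key $\theta_j$ for every $j\le k$. Identify this feature space with $[0,1]$ by a fixed Borel isomorphism, and let $P_k^\theta$ be the law of $(\tilde X,Y,\tilde U)$.

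\subsection{Failure of Universal Consistency}

\begin{proposition}\label{pr:adv}
Suppose Assumptions~\ref{as:lip} and~\ref{as:mono} hold, and fix a leak of size $\kappa$ and $\delta\in(0,1)$. If a learner is consistent in $P_k^\theta$ for all finite $k$ and all $\theta$, then for some $\theta$,
\[
\limsup_{n\to\infty}\E\big[\Err_{P_\infty^\theta}(\hat z_n)\big]\ge(1-\delta)\kappa ,
\]
where the data are drawn from $P_\infty^\theta$.
\end{proposition}

\begin{theorem}\label{thm:imp}
Suppose Assumptions~\ref{as:lip} and~\ref{as:mono} hold and the game is not leak-proof. For every learner there is an environment $P$ with $\limsup_n\E[\Err_P(\hat z_n)]>0$.
\end{theorem}

The environment does not depend on $n$. The $\limsup$ cannot be replaced by a $\liminf$: by Corollary~\ref{co:reg}, the $\liminf$ is zero if $\lambda_n$ takes each value $1/j$ infinitely often.

\begin{theorem}\label{thm:mp}
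Consider matching pennies with $M=1$, and let $\delta\in(0,1)$. Suppose a learner is consistent whenever the law of $X$ has a bounded density with respect to the product of its marginals. Then there is an environment $P$ in which
\[
\Err_P(0)\le2\delta,\qquad\limsup_{n\to\infty}\E[\Err_P(\hat z_n)]\ge2-2\delta ,
\]
and no profile has error larger than $2+4\delta$.
\end{theorem}

By Theorem~\ref{thm:cons}(b), this applies to the finite-sample solutions with any positive $\lambda_n\to0$.

\section{Conclusion}

For monotone games with scalar decisions, private features and linear cost shocks, we have determined when equilibrium decision functions can be learned for every data distribution. Either the game is leak-proof and sample average approximation succeeds, or no learner does. In the second case, fixed regularization still attains any positive tolerance. The characterization remains open for vector decisions, shared constraints, and non-monotone games.

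\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proofs for the Explicit Criteria}

We begin with two facts. Let $Z$ be an equilibrium for $(\sigma(X^i,S^i))_i$. Let $(S',T')$ be a copy of the device that is conditionally independent of $(S,T)$ given $\xi$, and let $Z'$ be the corresponding copy of $Z$.

First, $\E[Z'^i\mid\xi,S]$ is a function of $X^i$, so it is an admissible deviation and $\E[G^i(Z)(Z^i-Z'^i)]\le0$. Exchanging the copies and adding gives, for every $i$,
\begin{equation}\label{eq:two}
\E\big[(F^i(Z;Y)-F^i(Z';Y))(Z^i-Z'^i)\big]\le0 .
\end{equation}

Second, suppose $F(Z;Y)=F(Z';Y)$ a.s. Then $G(Z)$ is a.s.\ a function of $\xi$. For a $\sigma(X^i,S^i,T^i)$-measurable deviation $W^i$, we get $\E[G^i(Z)W^i]=\E[G^i(Z)\E[W^i\mid\xi]]$, and $\E[W^i\mid\xi]$ is a function of $X^i$. Hence $Z$ is also an equilibrium for $(\sigma(X^i,S^i,T^i))_i$.

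\subsubsection{Proof of Proposition~\ref{pr:para}}
Sum \eqref{eq:two} with weights $c_i$. The integrand is nonnegative, so it vanishes a.s. Thus $F(Z;Y)=F(Z';Y)$ a.s., and the second fact applies.

The strictly monotone case is immediate. If $F=\nabla\Phi$ and $\langle F(z)-F(z'),z-z'\rangle=0$, both convexity inequalities between $z$ and $z'$ are tight. Then $\nabla\Phi(z)$ is a subgradient of $\Phi$ at $z'$, so it equals $\nabla\Phi(z')$.

\subsubsection{Proof of Proposition~\ref{pr:quad}}
Assume the matrix condition, and put $V=Z-Z'$ and $\Sigma=\E[VV^T]$. By \eqref{eq:two}, $(Q\Sigma)_{ii}\le0$ for all $i$. By monotonicity, $\tr(Q\Sigma)\ge0$. Hence $\diag(Q\Sigma)=0$, so $Q\Sigma=0$ and $\E\|QV\|^2=\tr(Q\Sigma Q^T)=0$. The second fact applies.

Conversely, let $\diag(Q\Sigma)=0$ and $Q\Sigma\ne0$. Let $\Theta$ be uniform on the unit sphere of $\R^N$, and scale $\Sigma$ so that $V=\Sigma^{1/2}\Theta$ lies in $[-1,1]^N$. Take constant features, $Y=y$ constant and $U=-b(y)$, so that $G(V)=QV$. Let $S^i=V^i$ and $T^i=V$.

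The $i$th rows of $Q\Sigma^{1/2}$ and $\Sigma^{1/2}$ are orthogonal, because their inner product is $(Q\Sigma)_{ii}$. If the first row is nonzero, reflecting $\Theta$ along it preserves the law of $\Theta$, fixes $V^i$, and reverses the sign of $(QV)^i$. In all cases $\E[(QV)^i\mid V^i]=0$, so $V$ is an equilibrium for the signals $S$. With $T^i$, the deviation $W^i=-\sgn(QV)^i$ gives $\E[G^i(V)(V^i-W^i)]=\E|(QV)^i|$. This is positive for some $i$.

\subsubsection{Proof of Proposition~\ref{pr:zs}}
Assume the pointwise condition. Fix $y$, write $J=J^1$, and let $z=(a,b)$ and $z'=(a',b')$. The quantity $\langle F(z)-F(z'),z-z'\rangle$ is the sum of the four nonnegative terms
\begin{align*}
&J(a',b)-J(a,b)-F^1(z)(a'-a),\\
&J(a,b')-J(a',b')-F^1(z')(a-a'),\\
&J(a,b)-J(a,b')-F^2(z)(b'-b),\\
&J(a',b')-J(a',b)-F^2(z')(b-b').
\end{align*}
Suppose the sum is zero. The first term gives $F^1(a,b)=F^1(a',b)$, and the last gives $F^2(a',b)=F^2(a',b')$. The condition then yields $F(a,b)=F(a',b)=F(a',b')$, and Proposition~\ref{pr:para} applies.

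Conversely, suppose $z,z'$ differ only in coordinate $i$, with $F^i(z;y)=F^i(z';y)$ and $F^j(z;y)\ne F^j(z';y)$ for the opponent $j$. Take constant features, $Y=y$ and $U=-\frac12(F(z;y)+F(z';y))$. Let a fair coin $S^i$ choose between $z$ and $z'$, and let $S^j$ be constant. Both conditional marginal costs vanish, so this is an equilibrium. Given $T^j=S^i$, player $j$ knows its marginal cost, which takes two opposite nonzero values. Its constant decision is then not optimal.

\subsection{Proofs for the Consistency Analysis}

\subsubsection{Proof of Lemma~\ref{le:gal}}
Consider the integrands $G^i(\hat z)(\hat z^i-w)$ and $h^i(w;Y)$, for $i\in[N]$, $\hat z\in\mathcal H_n^N$ and $w\in\mathcal H_n$. They are bounded by $4M$. They are Lipschitz in the maximum norm of the histogram coefficients, with a constant independent of $n$. Let $\rho_n$ be the supremum of $|\E_n-\E|$ over all of them.

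Apply Hoeffding's inequality on a coefficient grid of mesh $1/n$. For each $\varepsilon>0$ and all large $n$,
\[
\Pr(\rho_n>\varepsilon)\le4N(2n+1)^{(N+1)d_n}e^{-cn\varepsilon^2},
\]
where $c>0$ depends only on $M$. By \eqref{eq:dn} these bounds are summable, so $\tilde\Omega=\{\rho_n\to0\}$ has probability one.

Dyadic histograms are dense in $L^1$ of any law on $[0,1]$. We may therefore take $s^i$ in Assumption~\ref{as:slater} to be a fixed histogram, and we do so from now on. On $\tilde\Omega$ we have $s^i\in A_n^i$ for large $n$, and $H^i(\hat z_n^i)\le\rho_n$. If $\limsup_nH^i(w_n)<0$, then $w_n\in A_n^i$ for large $n$. By \eqref{eq:saa}, the expectation in \eqref{eq:gal} is then at most $\rho_n+2\lambda_n$.

\subsubsection{Proof of Lemma~\ref{le:lim}}
The vectors $(\xi,\hat z_n,\Gamma_n)$ lie in a fixed compact set, so convergent subsequences exist. Along one of them,
\begin{equation}\label{eq:stable}
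\E[\psi(\xi,\hat z_n,\Gamma_n)]\to\E[\psi(\xi,S,T)]
\end{equation}
for every bounded $\psi$ that is Borel in $\xi$ and continuous in its other arguments. Indeed, $\psi$ is an integrable function of $\xi$ with values in a separable space of continuous functions. It can be approximated in $L^1(P)$ by jointly continuous functions, and the law $P$ of $\xi$ does not depend on $n$.

Both $\hat z_n^i$ and $\Gamma_n^i$ are functions of $X^i$. For bounded Borel $\chi$ and continuous $\varphi$, we therefore have
\begin{align*}
\E\big[(\chi(\xi)-\E[\chi(\xi)\mid X^i])\,\varphi(\hat z_n^i,\Gamma_n^i)\big]&=0,\\
\E\big[(F^i(\hat z_n;Y)-\Gamma_n^i)\,\varphi(X^i,\hat z_n^i,\Gamma_n^i)\big]&=0 .
\end{align*}
Passing to the limit gives (i) and (ii). Claim (iii) follows from Lemma~\ref{le:gal} and \eqref{eq:stable}.

For (iv), first let $v$ be continuous with $\E[h^i(v;Y)]<0$. Let $\pi_n(x)$ be the left endpoint of the cell containing $x$, and put $w_n(x)=v(\pi_n(x),\hat z_n^i(x))$. Then $w_n\in\mathcal H_n$, and $w_n(x)-v(x,\hat z_n^i(x))\to0$ uniformly. By \eqref{eq:stable}, $H^i(w_n)\to\E[h^i(v;Y)]<0$. Now \eqref{eq:gal} and \eqref{eq:stable} give (iv) for this $v$.

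Approximation in $L^1$ of the law of $(X^i,S^i)$ extends (iv) to Borel $v$ with $\E[h^i(v;Y)]<0$. For a general $v$, apply this to $(1-t)v+ts^i(X^i)$ and let $t\downarrow0$.

\subsubsection{Proof of Lemma~\ref{le:flat}}
Write $\tau^i(X^i,S^i)=\E[F^i(S;Y)\mid X^i,S^i]$. Let $S'$ be a copy of $S$ that is conditionally independent of $S$ given $\xi$. By Lemma~\ref{le:lim}(i), $S'^i$ is conditionally independent of $(\xi,S)$ given $X^i$. Hence
\begin{equation}\label{eq:tau}
\E[F^i(S;Y)\mid X^i,S^i,S'^i]=\tau^i(X^i,S^i),
\end{equation}
and the same holds with the copies exchanged. Put
\[
D^i=\big(\tau^i(X^i,S^i)-\tau^i(X^i,S'^i)\big)(S^i-S'^i).
\]
By \eqref{eq:tau} and monotonicity,
\begin{equation}\label{eq:sumD}
\sum_i\E[D^i]=\E\langle F(S;Y)-F(S';Y),S-S'\rangle\ge0 .
\end{equation}

Let $R=S'^i$ if $D^i>0$, and $R=S^i$ otherwise. The event $\{D^i>0\}$ is symmetric in the two copies, so $(\xi,R)$ has the same law as $(\xi,S^i)$. The variable $v=\E[R\mid\xi,S]$ is a function of $(X^i,S^i)$. By Jensen's inequality and Lemma~\ref{le:lim}(iii),
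\[
\E[h^i(v;Y)]\le\E[h^i(R;Y)]=\E[h^i(S^i;Y)]\le0 .
\]
Also $\E[U^i(S^i-R)]=0$. Lemma~\ref{le:lim}(iv), \eqref{eq:tau} and symmetry now give
\begin{align*}
0&\ge\E[G^i(S)(S^i-v)]=\E[F^i(S;Y)(S^i-R)]\\
&=\E\big[\tau^i(X^i,S^i)(S^i-S'^i)\one\{D^i>0\}\big]=\tfrac12\E\big[[D^i]_+\big].
\end{align*}
Thus $D^i\le0$ a.s., and \eqref{eq:sumD} forces $D^i=0$ a.s.\ for every $i$.

Decisions are scalar, so one of the two factors of $D^i$ vanishes. In either case $\tau^i(X^i,S^i)=\tau^i(X^i,S'^i)$. Given $X^i$, these two variables are independent and identically distributed. They therefore equal a function of $X^i$ a.s.

\subsubsection{Proof of Theorem~\ref{thm:cons}}
Fix a sample path in $\tilde\Omega$. By Lemma~\ref{le:gal}, it remains to show that $\limsup_ng^i(\hat z_n)\le0$ for each $i$. In cases (a) and (b), it suffices to do so along each convergent subsequence of Lemma~\ref{le:lim}. We first show in these cases that
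\begin{equation}\label{eq:Tconst}
T^i=\gamma^i(X^i)\quad\text{a.s.}
\end{equation}

\emph{Case (a).} Consider the environment $(X,Y,U')$ with $U'^i=-\gamma^i(X^i)$. By Lemma~\ref{le:lim}(i), $(S,T)$ is a device for it. By Lemma~\ref{le:flat}, $S$ is an equilibrium for $(\sigma(X^i,S^i))_i$ in this environment, since all conditional marginal costs vanish. Leak-proofness makes $S$ an equilibrium for $(\sigma(X^i,S^i,T^i))_i$ as well.

Put $\Delta=T^i-\gamma^i(X^i)$, so that $\E[\Delta\mid X^i,S^i]=0$. By Lemma~\ref{le:lim}(ii), the deviation $-\sgn\Delta$ gives
\[
0\ge\E[\Delta(S^i+\sgn\Delta)]=\E|\Delta| .
\]

\emph{Case (b).} Let $\mu$ be the product of the marginals of $X$, and let $\varphi^1,\dots,\varphi^N$ be continuous. By \eqref{eq:stable}, the functions $\varphi^j(\hat z_n^j,\Gamma_n^j)$ of $x^j$ converge weak$^*$ to $\bar\varphi^j=\E[\varphi^j(S^j,T^j)\mid X^j]$. Their product converges weak$^*$ in $L^\infty(\mu)$, because product functions span a dense subspace of $L^1(\mu)$.

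For bounded $\chi$, test this convergence against $\E[\chi(\xi)\mid X]$ times the density of $X$. The result is
\[
\E\Big[\chi(\xi)\prod_j\varphi^j(S^j,T^j)\Big]=\E\Big[\chi(\xi)\prod_j\bar\varphi^j(X^j)\Big].
\]
So $(S^i,T^i)$ is conditionally independent of $(\xi,S^{-i})$ given $X^i$. By Lemma~\ref{le:lim}(ii), $T^i$ is then a function of $(X^i,S^i)$, and Lemma~\ref{le:flat} gives \eqref{eq:Tconst}.

\emph{Conclusion in cases (a) and (b).} By \eqref{eq:stable} and \eqref{eq:Tconst}, $\E|\Gamma_n^i-\gamma^i(X^i)|\to0$. Hence, uniformly over $w\in\mathbb A^i$,
\begin{align*}
\E[G^i(\hat z_n)(\hat z_n^i-w)]&=\E[(\Gamma_n^i+U^i)(\hat z_n^i-w)]\\
&=\E[(\gamma^i(X^i)+U^i)(S^i-w)]+o(1)\\
&=\E[G^i(S)(S^i-w)]+o(1).
\end{align*}
The last expectation is nonpositive by Lemma~\ref{le:lim}(iv).

\emph{Case (c).} Let $\bar G(z;x)$ and $\bar h(z^i;x)$ be the conditional expectations of $G^i(z)$ and $h^i(z^i;Y)$ given the common feature. Regard them as functions of $x$ with values in spaces of continuous functions. Their cell averages $\bar G_n,\bar h_n$ converge to them in $L^1$, by martingale convergence. Let $\eta_n\to0$ bound both distances.

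Choose $w_n\in\mathbb A^i$ attaining $g^i(\hat z_n)$ within $1/n$, and let $\bar w_n\in\mathcal H_n$ be its cell average. By Jensen's inequality,
\[
H^i(\bar w_n)=\E[\bar h_n(\bar w_n;X)]\le\E[\bar h_n(w_n;X)]\le\eta_n .
\]
The function $\bar G_n(\hat z_n;X)$ is constant on cells, hence orthogonal to $\bar w_n-w_n$. Therefore
\[
g^i(\hat z_n)\le\E[G^i(\hat z_n)(\hat z_n^i-\bar w_n)]+2\eta_n+1/n .
\]
Applying \eqref{eq:gal} to $(1-t)\bar w_n+ts^i$ gives $\limsup_ng^i(\hat z_n)\le4Mt$ for every $t\in(0,1)$.

\subsubsection{Proof of Corollary~\ref{co:reg}}
The game with pseudo-gradient $F(z;y)+\lambda z$ satisfies the assumptions with constants $L+\lambda$ and $M+\lambda$. It is strictly monotone, hence leak-proof, and $\hat z_n$ is its unregularized finite-sample solution. By Theorem~\ref{thm:cons}(a), the error in that game tends to zero a.s. Since $z(w-z)\le1/4$ on $[-1,1]^2$, each $g^i$ in the original game is larger by at most $\lambda/4$.

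\subsubsection{Proof of Corollary~\ref{co:val}}
Both $\Pi(\hat z)$ and $v_P$ lie between $\inf_w\Pi(w,\hat z^2)$ and $\sup_w\Pi(\hat z^1,w)$. This interval has length at most $\Err_P(\hat z)$. Let $\hat v_{n,j}$ be the empirical version of $\Pi$ at the finite-sample solution with $\lambda=1/j$. The covering argument of Lemma~\ref{le:gal} also applies to the bounded Lipschitz integrand of $\Pi$. With Corollary~\ref{co:reg}, it shows that a.s.
\[
\limsup_n|\hat v_{n,j}-v_P|\le1/(2j)\quad\text{for all }j .
\]
Following Lepski's method \cite{Lepski}, take the largest $m\le n$ for which the intervals $[\hat v_{n,j}-1/j,\hat v_{n,j}+1/j]$, $j\le m$, intersect. Let $\hat v_n$ be the least point of the intersection. For each fixed $m_0$, the first $m_0$ intervals eventually contain $v_P$. From then on $m\ge m_0$ and $|\hat v_n-v_P|\le2/m_0$.

\subsection{Proofs for the Impossibility Results}

\subsubsection{Proof of Lemma~\ref{le:hide}}
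Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$, and choose $\ell_r$ uniformly in $I_r$, independently for different $r$. Within block $r$, view the $q$ strings as $|I_r|$ columns in $\{0,1\}^q$. Writing the messages replaces one random column by a fixed pattern.

The density of the resulting law, relative to the uniform law, is $2^q/|I_r|$ times the number of columns equal to that pattern. Under the uniform law it has mean one and variance at most $2^q/|I_r|$. The total variation distance in this block is thus at most $\frac12(2^q/|I_r|)^{1/2}$. The blocks are independent, so the overall distance is at most the sum of these bounds. Choose the block sizes so that the sum is at most $\eta$.

\subsubsection{Proof of Proposition~\ref{pr:adv}}
Put $\bar M=4NM$. This bounds the error and every inner product below. The supremum in $g^i$ may be restricted to dyadic histograms with rational values, so the error is jointly measurable in the keys, the data and the seed.

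\emph{Step 1: Keys and sample sizes.} We choose independent random keys inductively, starting from any fixed $\theta_1$. Suppose the laws of $\theta_1,\dots,\theta_k$ are chosen. The environment $P_k^\theta$ depends only on these keys. By consistency and dominated convergence, there is $n_k>n_{k-1}$, with $n_0=0$, such that
\begin{equation}\label{eq:nk}
\E\big[\Err_{P_k^\theta}(\hat z_{n_k})\big]\le p_k/k ,
\end{equation}
where the expectation includes the keys. Choose the law of $\theta_{k+1}$ by Lemma~\ref{le:hide}, with $q=N(n_k+1)$ and $\eta=2^{-k}$.

\emph{Step 2: The learner must respond to the $k$th signal.} Fix the keys, the seed, and a dataset of size $n_k$ from $P_k^\theta$. Call the output $\hat z$ and its error $e$. Draw a fresh point from $P_k^\theta$, together with its latent variables.

Let $V$ be the value that $\hat z$ would take at this point if all indicators $\one\{K=j\}$ in the messages were replaced by zero. Then $K$ is independent of $(V,\xi,(S_j,T_j)_j)$, and $\hat z(\tilde X)=V$ on the event $\mathcal E=\{K=0\text{ or }K\ge k\}$.

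Both $\one\{\mathcal E\}$ and $Z_k^i$ are functions of $\tilde X^i$. So player $i$ may deviate to $Z_k^i$ on $\mathcal E$ and keep $\hat z^i$ elsewhere. By \eqref{eq:shock},
\begin{align}\label{eq:stage}
e\ge{}&\Pr(\mathcal E)\,\E\langle G(V),V-Z_k\rangle\nonumber\\
&-\sum_{j\ge k}p_j\,\E\langle G(W_j),V-Z_k\rangle .
\end{align}

The first term is nonnegative. To see this, note that $V^i$ is a function of $(X^i,S_k^i)$, the earlier signals $(S_j^i,T_j^i)_{j<k}$, and independent bits. By the definition of a device, the earlier signals and the bits are conditionally independent of $(\xi,S_k,T_k)$ given $X^i$. Thus $\bar V^i=\E[V^i\mid\xi,S_k,T_k]$ is a function of $(X^i,S_k^i)$. Monotonicity and the equilibrium property of $Z_k$ give
\begin{align*}
\E\langle G(V),V-Z_k\rangle&\ge\E\langle G(Z_k),V-Z_k\rangle\\
&=\E\langle G(Z_k),\bar V-Z_k\rangle\ge0 .
\end{align*}
Since $\sum_{j>k}p_j\le4^{-k}p_k$, inequality \eqref{eq:stage} yields
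\[
\E\langle G(W_k),V-Z_k\rangle\ge-e/p_k-\bar M4^{-k}.
\]
Add \eqref{eq:kappa} to this, and define
\[
\Psi_k=\one\{K=0\}\,\big\langle G(W_k),\hat z_{n_k}(\tilde X)-W_k\big\rangle .
\]
Averaging over the data, the seed and the keys with \eqref{eq:nk}, we obtain, when all points are drawn from $P_k^\theta$,
\begin{equation}\label{eq:psi}
\E[\Psi_k]\ge p_0\big(\kappa-1/k-\bar M4^{-k}\big).
\end{equation}

\emph{Step 3: The later messages are invisible.} The variable $\Psi_k$ is a function of the seed and of $n_k+1$ points with their latent variables. It does not otherwise involve the keys. Compare the law of these variables under $P_k^\theta$ and under $P_\infty^\theta$, with the keys averaged out.

The two laws differ only in the strings $B_{j+1}^i$ with $j\ge k$. Condition on all other variables, which fixes the messages. The groups of strings with different $j$ are then independent. Group $j$ contains $N(n_k+1)\le N(n_j+1)$ strings, so by Step~1 it is within $2^{-j}$ of blank. The two laws are therefore within $2^{1-k}$ in total variation. By \eqref{eq:psi}, when all points are drawn from $P_\infty^\theta$,
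\begin{equation}\label{eq:psi2}
\liminf_{k\to\infty}\E[\Psi_k]\ge p_0\kappa .
\end{equation}

\emph{Step 4: The later messages are exploitable.} For fixed keys, both $\one\{K=0\}$ and $W_k^i$ are functions of $\tilde X^i$ under $P_\infty^\theta$. Let each player deviate to $W_k^i$ on $\{K=0\}$, where $\tilde U=U$. With the keys, the data and the seed fixed, monotonicity gives
\begin{align*}
\Err_{P_\infty^\theta}(\hat z_{n_k})&\ge\E\big[\one\{K=0\}\langle G(\hat z_{n_k}),\hat z_{n_k}-W_k\rangle\big]\\
&\ge\E[\Psi_k].
\end{align*}
Let $e_k(\theta)\in[0,\bar M]$ be the mean of the left side over the data and the seed. By \eqref{eq:psi2} and the reverse Fatou lemma, $\E[\limsup_ke_k(\theta)]\ge p_0\kappa$. Some sequence of keys therefore satisfies $\limsup_ke_k(\theta)\ge p_0\kappa\ge(1-\delta)\kappa$.

\subsubsection{Proof of Theorem~\ref{thm:imp}}
Since the game is not leak-proof, there are an environment, a device, an equilibrium $Z$ for $(\sigma(X^i,S^i))_i$, and $\sigma(X^i,S^i,T^i)$-measurable deviations $R^i$ with $\E\langle G(Z),Z-R\rangle>0$. As in Minty's lemma \cite[Ch.~III]{KS}, put $W=Z+t(R-Z)$. Then
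\[
\E\langle G(W),Z-W\rangle=t\,\E\langle G(W),Z-R\rangle ,
\]
which is positive for small $t>0$ by continuity. So the game has a leak. A learner either is inconsistent in some $P_k^\theta$ with finite $k$, or is inconsistent in some $P_\infty^\theta$ by Proposition~\ref{pr:adv}.

\subsubsection{Proof of Theorem~\ref{thm:mp}}
Here $F(z)=(z^2,-z^1)$. Use the device of Example~\ref{ex:mp}, with $Z=S$ and $W=(-S^2,S^1)$. Then $G(W)=S$ and $\langle G(W),Z-W\rangle=2$, so this is a leak of size $2$.

For finite $k$, the messages written in $P_k^\theta$ take finitely many values. Given them, the two features are independent, and each conditional law is bounded by a constant multiple of the corresponding marginal. The joint law of the features thus has a bounded density with respect to the product of its marginals. Proposition~\ref{pr:adv} gives an environment $P=P_\infty^\theta$ with $\limsup_n\E[\Err_P(\hat z_n)]\ge2-2\delta$.

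In this environment $|\tilde U^i|\le\one\{K\ge1\}$, and $\Pr(K\ge1)\le\delta$. Hence $\Err_P(0)\le2\delta$. Finally, $\langle F(z),z\rangle=0$ gives
\[
\langle F(z)+\tilde U,z-w\rangle\le2+4\cdot\one\{K\ge1\}
\]
for all $z,w\in[-1,1]^2$, so every profile has error at most $2+4\delta$.

\end{document}
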